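# Exponential Sensitivity of Covariance-Assisted Matching Pursuit to the Noise Variance Under RIP

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance-Assisted Matching Pursuit (CAMP) uses the noise variance $\sigma^2$ to weigh a least-squares estimate against a prior mean. Its known guarantee needs a restricted isometry constant $\delta_{K+1}$ below roughly $1/\sqrt K$ and covers all noise levels below a threshold. We show that this simple behavior ends at $1/\sqrt K$. With an exact prior mean, noiseless data and $K\ge5$, the success of $K$-step CAMP is independent of $\sigma^2$ if $\delta_{K+1}<1/\sqrt{K-1}$. For each fixed $\theta>1$ and large $K$, we construct such instances with $\delta_{K+1}<\theta/\sqrt K$ on which success and failure alternate at least $2^{(1-\theta^{-2})K-8}$ times. Deciding whether some $\sigma^2$ succeeds is NP-hard already for $\delta_{K+1}\le(1+o(1))/\sqrt K$. Under Gaussian noise, with correctly specified parameters and $\delta_{K+1}\le1/2$, the success probability swings at most $\mathrm{poly}(K,\log N)\sqrt{\mathrm{SNR}}$ times, where $N$ is the number of atoms. Examples with $K=O(\log\mathrm{SNR})$ show that the square root is optimal.

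**Index Terms**—Sparse recovery, Covariance-Assisted Matching Pursuit (CAMP), restricted isometry property (RIP), regularization path, lower bounds.

## I. INTRODUCTION

Consider recovering the support $\Omega$ of a $K$-sparse vector $x^*$ from

$$y=Ax^*+e,\qquad A\in\mathbb R^{M\times N},\quad M<N. \tag{1}$$

CAMP [1] modifies orthogonal matching pursuit (OMP) by using a prior mean $\mu$, a prior covariance $\Lambda$ and the noise variance $\sigma^2$ in its coefficient update. Wang, Li, Rencker, Wang and Gu [2] gave a recovery guarantee for $\delta_{K+1}<1/(2+\sqrt K)$. For bounded noise, their condition covers every value of $\sigma^2$ in the update. For Gaussian noise, it covers every $\sigma$ below an explicit threshold. They also describe the update as a weighted average of the least-squares estimate and $\mu$, and argue for stability from its limits as $\sigma\to0$ and $\sigma\to\infty$.

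One might hope to extend this analysis to larger isometry constants, for example by proving that success at both limits implies success in between, or by finding a checkable condition that is also necessary. This letter shows that the first is impossible, and so is the second unless P = NP. Just above $1/\sqrt K$, CAMP can be made to read the binary digits of its own averaging weight and evaluate a prescribed Boolean formula on them. We deduce exponential lower bounds and hardness results, and we prove upper bounds that identify the worst-case growth rates.

Exponentially long regularization paths are known for support vector machines [3] and the Lasso [4]. The Lasso path has polynomial length after a random perturbation of the matrix [5]. Those results count pieces of the solution of a convex program. We count changes between correct and incorrect recovery, for a nearly orthonormal dictionary and a correct prior.

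Extracting bits from a real parameter is a classical device in learning theory [6]. Sharma [7] lets one parameter encode a bit string to prove hardness of configuring other algorithms on a sample of instances. Our reduction uses a single instance and must respect the RIP. To our knowledge, no earlier work bounds how often the outcome of CAMP changes with $\sigma^2$.

## II. PRELIMINARY

### A. Notations

The columns $a_j$ of $A$ have unit norm, and $G=A^TA$. Subscripts select subvectors and submatrices, with $G_S=G_{SS}$ and $\Lambda_S=\Lambda_{SS}$. The orthogonal projector onto the range of $A_S$ is $P_S$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $[\,\cdot\,]$ is an indicator, and $C$ denotes absolute constants. The prior mean is *exact* if $x^*_\Omega=\mu_\Omega$.

### B. OMP and RIP-based Analysis

The restricted isometry constant is $\delta_k=\max_{|S|\le k}\|G_S-I\|$. Noiseless OMP succeeds in $K$ steps if $\delta_{K+1}<1/\sqrt{K+1}$ [8], and it can fail at $\delta_{K+1}=1/\sqrt K$ [9]. The example in [9] has one wrong atom that is equally correlated with all correct atoms, and we reuse that idea. For normalized columns, the level $1/\sqrt K$ also governs orthogonal least squares [10]. Lemma 2 below adapts this line of argument to CAMP.

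We need one probabilistic tool.

**Lemma 1** (Nazarov's inequality [11]). If $Y_1,\dots,Y_p$ are jointly Gaussian, with arbitrary means and variances at least $s^2>0$, then $\max_jY_j$ lies in any given interval of length $\ell$ with probability at most $\ell(\sqrt{2\ln p}+2)/s$.

### C. Covariance-Assisted Matching Pursuit

Let $\Lambda\succ0$ and $\sigma>0$. CAMP starts from the state $S=\emptyset$, with residual $y$. At a state $S$ it computes

$$x_S=(G_S+\sigma^2\Lambda_S^{-1})^{-1}(A_S^Ty+\sigma^2\Lambda_S^{-1}\mu_S),\qquad r_S=y-A_Sx_S, \tag{2}$$

and the correlations $c_j(S)=a_j^Tr_S$. It then adds the index $j\notin S$ with the largest $|c_j(S)|$, taking the least index in a tie. CAMP *succeeds* if its state after $K$ steps is $\Omega$. Setting $\sigma=0$ gives OMP.

We say that there are $r$ *reversals* if success and failure alternate along some sequence $0<\sigma_0<\dots<\sigma_r$.

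## III. ANALYSIS OF CAMP

### A. Two General Bounds

Put $Q_S=A_S\Lambda_SA_S^T$. Then (2) is equivalent to

$$r_S=(I-\Pi_S)(y-A_S\mu_S),\qquad \Pi_S=Q_S(Q_S+\sigma^2I)^{-1}. \tag{3}$$

Here $0\preceq\Pi_S\preceq P_S$. OMP corresponds to $\Pi_S=P_S$.

**Lemma 2.** Suppose that the mean is exact, $e=0$, $L\ge4$ and $\delta=\delta_{K+1}<1/\sqrt L$. At any state $S\subset\Omega$ with $1\le|\Omega\setminus S|\le L$, CAMP selects an index in $\Omega$.

*Proof:* Let $R=\Omega\setminus S$. Then $r_S=(I-\Pi_S)A_R\mu_R=Az$, where $z$ is supported on $\Omega$ and $z_R=\mu_R$. In particular $r_S\neq0$. Since $(I-\Pi_S)^2\preceq I-\Pi_S$,

$$\|r_S\|^2\le\langle r_S,A_R\mu_R\rangle\le\sqrt L\,\|z\|\max_{i\in R}|c_i|.$$

Fix $j\notin\Omega$, and put $q=\|r_S\|^2/\|z\|^2$ and $c=c_j/\|z\|$. Compressing $G-I$ to the span of $z$ and the $j$th coordinate vector gives the matrix $\begin{pmatrix}q-1&c\\c&0\end{pmatrix}$, whose norm is at most $\delta\le1/2$. Hence

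$$c^2\le\delta(\delta-|q-1|)\le\delta^2(1-2|q-1|)\le\delta^2q^2.$$

Thus $|c_j|\le\delta\|r_S\|^2/\|z\|<\max_{i\in R}|c_i|$. ∎

**Lemma 3.** Let $y=y_0+\sigma y_1$ with $y_0,y_1$ fixed. Suppose that every run reaching a state $S\subset\Omega$ of size $t_0$ succeeds, which always holds for $t_0=K$. Then there are at most $8K^2N\sum_{t<t_0}\binom Kt$ reversals.

*Proof:* Fix $S\subset\Omega$ with $|S|<t_0$. By Cramer's rule, $c_j(S)=p_j(\sigma)/\det(G_S+\sigma^2\Lambda_S^{-1})$ for a polynomial $p_j$ of degree less than $2K$. The outcome is determined by the signs of $p_i^2-p_j^2$ over all such $S$, all $i\in\Omega\setminus S$ and all $j\notin S$. For each $S$, the nonzero polynomials among these have at most $4K^2N$ roots in total. Each root accounts for at most two reversals. ∎

### B. A Greedy Procedure That Evaluates a Formula

Let $\varphi$ be a formula in conjunctive normal form with $n\ge1$ variables and $m\ge1$ clauses, no clause repeating a variable. For an integer $0\le k<2^n$, let $\varphi(k)$ be its value when variable $j$ is the binary digit of $k$ with weight $2^{j-1}$. For $u\in[0,1]$, put

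$$v=(2^n-1)u,\qquad B=n2^n+1,\qquad \ell_j(\rho)=j(\rho+\tfrac12)-2^j+1.$$

Let $J$ be an index set consisting of:

- a *stop* index $d_0$ and *digits* $d_1,\dots,d_n$;
- *checkers* $h_0,\dots,h_m$;
- some *ballast* indices;
- optionally, *twins* $d_1',\dots,d_n'$.

A set $T\subset J$ is *admissible* if it contains no checker or ballast index, and contains a twin only together with its digit. It defines the assignment in which variable $j$ equals $[d_j\in T]$. Let $\nu_l(T)$ be the number of true literals in clause $l$. Give the indices outside $T$ the scores

$$\begin{aligned}
f_{d_j}&=\ell_j(v)-\sum_{i\ge1:\,d_i\in T}\min(i,j)\,2^{\max(i,j)-1}&&(0\le j\le n),\\
f_{h_0}&=-B+2B[d_0\in T],\\
f_{h_l}&=f_{h_0}+\tfrac12-\nu_l(T)&&(1\le l\le m),\\
f_{d_j'}&=-jv-B+4B[d_j\in T]&&(1\le j\le n).
\end{aligned}$$

Ballast indices have score $-1$. Note that $f_{d_0}=0$. For admissible $T$, all scores have the form

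$$f_j=\alpha_ju+\beta_j-\sum_{i\in T}W_{ij},\qquad j\in J\setminus T, \tag{4}$$

with coefficients bounded in magnitude by $H=4B$. The matrix $W$ can be taken symmetric with zero diagonal. Indeed, the digit interactions are already symmetric, and the entries added by symmetrizing the others never occur in (4) for admissible $T$. Only digits and twins have nonzero slopes, and $\alpha_{d_j'}=-\alpha_{d_j}$.

A twin is *pending* if its digit is in $T$ and it is not. A *near-greedy run* starts at $T=\emptyset$ and repeatedly adds an index whose score is within $1/8$ of the maximum, or within $B$ when a twin is pending. It ends upon adding a checker.

**Lemma 4.** Every near-greedy run stays admissible until it adds a checker. That checker is $h_0$ if and only if the selected digits satisfy $\varphi$. If $|v-k|\le1/4$ for an integer $k$, the selected digits form the binary expansion of $k$.

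*Proof:* Digit scores never exceed $B-1$. Suppose first that $d_0\notin T$. A pending twin has score above $2B$, so it is added immediately after its digit. When no twin is pending, $d_0$ has score $0$, while every checker, twin and ballast index has score at most $-1$. The run therefore adds only digits and their twins until it adds $d_0$.

At that point $h_0$ has score $B$. Each $h_l$ with $l\geq1$ has score $B+1/2$ if clause $l$ is violated, and at most $B-1/2$ otherwise. This proves the first two claims.

For the last claim, suppose inductively that the selected digits are the leading ones of $k$ and that no twin is pending. Subtract their weights from $k$ and $v$ to obtain $k'$ and $\rho$. Let $j^*$ be the bit length of $k'$, with $j^*=0$ if $k'=0$. The increment

$$\ell_j(\rho)-\ell_{j-1}(\rho)=\rho+\tfrac12-2^{j-1}$$

is at least $1/4$ for $j\le j^*$ and at most $-1/4$ for $j>j^*$.

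Since $2^j/j$ is nondecreasing on the positive integers, $\min(i,j)2^{\max(i,j)-1}\ge j2^{i-1}$, with equality for $j<i$. Hence $f_{d_j}\le\ell_j(\rho)$. Equality holds at $j=j^*$, because every selected digit $d_i$ has $i>j^*$. Thus $d_{j^*}$ leads by at least $1/4$ and is added next. ∎

### C. Realization by CAMP

Fix an integer $L\ge4$ and a scale $\lambda>0$. Let $\psi$ be either $\varphi$ or $\neg\varphi$. Set

$$u=\frac{\lambda}{\lambda+\sigma^2},\qquad\kappa=K^{-4},\qquad\eta=K^{-7},\qquad\varepsilon=\frac{\zeta\eta}{H}.$$

Thus $u$ is the weight that CAMP gives to least squares for a single atom of prior variance $\lambda$. There are two versions of the construction. The first has an isotropic prior, and the second tolerates more noise.

| | Version I | Version II |
|---|---|---|
| Twins | absent | present |
| Sparsity | $K\ge L+n+m+5$ | $K\ge L+2n+m+5$ |
| $\zeta$ | $\eta/(100K^2H)$ | $\eta/(100K^2)$ |
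| $\Lambda$ | $\lambda I$ | $\lambda\,\mathrm{diag}(1,\tau,\dots,\tau)$, $\tau=\varepsilon/(400K)$ |
| Allowed $\sigma$ | $\sigma\ge0$ | $\sigma^2\ge\lambda/3$ |

Let $\Omega=\{1,\dots,K\}$ and $J=\{3,\dots,K\}$, so that there are at least $L+1$ ballast indices. Put $\mu_1=2$, $\mu_2=1/2$ and $\mu_j=1$ for all other $j$. For distinct $i,j\in J$, define

$$G_{12}=2\eta,\quad G_{1j}=-\frac{\varepsilon\alpha_j}{\eta},\quad G_{2j}=2\varepsilon\Big(\beta_j-\sum_{i\in J}W_{ij}\Big),\quad G_{ij}=\varepsilon W_{ij}. \tag{5}$$

All these entries except $G_{12}$ have magnitude at most $\zeta$. Hence $\|G_\Omega-I\|\le3\eta$.

Next we add a wrong atom $K+1$. If $\psi=\varphi$, call $h_0$ *good* and the other checkers *bad*. If $\psi=\neg\varphi$, exchange these labels. Set $G_{j,K+1}=g_j$, where $g_j=-2\kappa$ on bad checkers and $g_j=2m\kappa$ on good checkers. On ballast indices, $g_j$ takes the common value that makes

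$$\sum_{j\in\Omega}g_j=1-\kappa.$$

All other $g_j$ vanish. The checker weights sum to a number in $[0,2m^2\kappa]$, so the ballast weights sum to a number in $(0,1)$. Therefore

$$\|G_{\Omega\cup\{K+1\}}-I\|\le\frac1{\sqrt{L+1}}+2K^{3/2}\kappa+3\eta<\frac1{\sqrt L},$$

where we used $K\ge11$ and $L^{-1/2}-(L+1)^{-1/2}\ge K^{-3/2}/2$.

Let $A$ be block diagonal, with blocks $G_{\Omega\cup\{K+1\}}^{1/2}$ and $(I_{K^2}\;\;K^{-1}\mathbf 1)$. The second block only serves to make $M<N$. Its isometry constant of order $K+1$ is $1/\sqrt K$. Thus

$$\delta_{K+1}<1/\sqrt L,\qquad N=M+1=K^2+K+2.$$

**Proposition 1.** Let $y=A_\Omega\mu_\Omega+e'$ with $\|e'\|\le\varepsilon/32$. For each allowed $\sigma$, there is an integer $0\le k<2^n$ such that CAMP succeeds if and only if $\psi(k)$ is true. If $v=(2^n-1)u$ is within $1/4$ of an integer, $k$ can be taken to be that integer.

*Proof:* Write $R=\Omega\setminus S$. By (3), $e'$ changes each correlation by at most $\varepsilon/32$.

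*Step 1: coarse estimates.* For every $S\subset\Omega$,

$$\|\Pi_SA_R\mu_R\|\le\|P_SA_R\mu_R\|\le\frac{\|G_{SR}\mu_R\|}{\sqrt{1-3\eta}}\le4\eta\|\mu_\Omega\|.$$

Also $|G_{jR}\mu_R-\mu_j|\le3\eta\|\mu_\Omega\|$ for $j\in R$. Since $7\eta\|\mu_\Omega\|+\varepsilon/32\le\kappa/4$, we obtain

$$|c_j-\mu_j|\le\frac\kappa4\ \ (j\in R),\qquad\Big|c_{K+1}-\sum_{i\in R}g_i\Big|\le\frac\kappa4,\qquad|c_j|\le\frac\kappa4\ \ (j>K+1). \tag{6}$$

So index $1$ is selected first. We always have $\sum_Rg_i\ge-2m\kappa$. Hence, as long as $\sum_Rg_i\le1-\kappa$, CAMP selects from $J$ until $J$ is exhausted, and then selects index $2$. The correlations on $J\cap R$ are positive.

*Step 2: fine estimates.* Let $S=\{1\}\cup T$ with $T$ admissible, let $j\in J\setminus T$, and take $e'=0$ for now. By (5),

$$G_{jR}\mu_R=1+\varepsilon\Big(\beta_j-\sum_{i\in T}W_{ij}\Big),\qquad G_{1R}\mu_R=\eta-\frac\varepsilon\eta\sum_{i\in J\setminus T}\alpha_i. \tag{7}$$

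In Version I, with $s=\sigma^2/\lambda$,

$$c_j=G_{jR}\mu_R-G_{jS}(G_S+sI)^{-1}G_{SR}\mu_R.$$

Let $b\in\mathbb R^S$ be the coordinate vector of index $1$. Since $2\notin S$,

$$\|G_S-I\|\le K\zeta,\qquad\|G_{jS}\|\le\sqrt K\zeta,\qquad\|G_{SR}\mu_R-\eta b\|\le K^{3/2}\zeta.$$

Consequently $\|(G_S+sI)^{-1}\|\le2$ and $\|(G_S+sI)^{-1}-uI\|\le2K\zeta$. The vector $(G_S+sI)^{-1}G_{SR}\mu_R$ is therefore within $3K^{3/2}\zeta$ of $u\eta b$. As $-G_{1j}u\eta=\varepsilon\alpha_ju$, equations (4) and (7) give

$$|c_j-1-\varepsilon f_j|\le3K^2\zeta^2\le\varepsilon/32.$$

In Version II, first put $\tau=0$ in (3). Then $\Pi_S=ua_1a_1^T$, and (7) gives exactly

$$c_j=1+\varepsilon f_j-u(\varepsilon/\eta)^2\alpha_j\sum_{i\in J\setminus T}\alpha_i.$$

The last term vanishes when no twin is pending. With one pending twin, its magnitude is at most $\zeta^2\le\varepsilon B/8$. Restoring $\tau$ changes $Q_S$ by at most $2\lambda\tau$ in norm. By the resolvent identity, it changes $\Pi_S$ by at most $2\lambda\tau/\sigma^2\le6\tau$, and $c_j$ by at most $12\tau\sqrt K\le\varepsilon/32$.

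Including $e'$, in both versions $(c_j-1)/\varepsilon$ is within $1/16$ of $f_j$, or within $B/8+1/16$ when one twin is pending.

*Step 3: the outcome.* While $T$ is admissible, $\sum_Rg_i=1-\kappa$. By Steps 1 and 2 and induction, the selections following index $1$ form a near-greedy run. Let $k$ be the integer given by its digits. By Lemma 4, the first selected checker is good exactly when $\psi(k)$ is true.

After a bad checker, $\sum_Rg_i=1+\kappa$. Ballast indices remain unselected, so the algorithm has not yet stopped, and (6) forces the selection of $K+1$.

After a good checker, every later state in $\Omega$ satisfies $\sum_Rg_i\le1-\kappa-2m\kappa+2m\kappa$, because at most $m$ weights are negative. By Step 1, CAMP succeeds. The final assertion of the proposition follows from Lemma 4. ∎

## IV. EXACT SUPPORT RECOVERY AS THE NOISE VARIANCE VARIES

### A. $\ell_2$ Bounded Noise

Here $y$ is fixed, and only the parameter $\sigma$ in (2) varies.

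**Theorem 1.** Let $4\le L<K$ be integers.

(a) If $K\ge L+8$, there are an instance with $\delta_{K+1}<1/\sqrt L$, an exact mean and $\Lambda=I$, and a radius $\epsilon_1>0$, such that the following holds for every $\|e\|\le\epsilon_1$. CAMP has at least $2^{K-L-7}$ reversals, although OMP succeeds and CAMP succeeds for all sufficiently small and all sufficiently large $\sigma$.

(b) Every instance has at most $8K^2N2^K$ reversals.

(c) If $\delta_{K+1}<1/\sqrt L$, the mean is exact and $e=0$, there are at most $8K^2N\sum_{t<K-L}\binom Kt$ reversals. There are none if $L=K-1$.

*Proof:* For (a), use Version I with $\lambda=1$, $n=K-L-6$ and $\epsilon_1=\varepsilon/32$. Let $\psi=\varphi$ be the single clause "variable 1 is false or variable 2 is true". It is false exactly when $k\equiv1\pmod4$. As $\sigma$ ranges over $(0,\infty)$, $v$ moves monotonically through $(0,2^n-1)$. Proposition 1 gives $2^{n-2}$ failures, each between two successes, and hence $2^{n-1}$ reversals. Large $\sigma$ gives $k=0$. Small $\sigma$ and OMP give $k=2^n-1$. The clause is true at both values.

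Part (b) is Lemma 3 with $t_0=K$. For (c), Lemma 2 allows $t_0=K-L$. If $t_0=1$, the first selection decides the outcome, and that selection does not involve $\sigma$. ∎

Taking $L=\lceil K/\theta^2\rceil$ gives the lower bound in the abstract. For $L=o(K)$ and polynomial $N\ge K^2+K+2$, the worst-case count is $2^{(1+o(1))K}$.

**Theorem 2.** Fix $0<\gamma<1$. Consider rational instances with an exact mean, $e=0$, $\Lambda=I$ and

$$\delta_{K+1}\le(1+K^{-\gamma})/\sqrt K. \tag{8}$$

Even when $x^*$ is given, it is NP-hard to decide whether CAMP succeeds for some $\sigma>0$, and coNP-hard to decide whether it succeeds for all $\sigma>0$.

*Proof:* Given $\varphi$, let $D=n+m+5$. Choose $K$ polynomial in $D$ with $K^{1-\gamma}\ge2D$, and use Version I with $L=K-D$ and $\lambda=1$. Then $1/\sqrt L\le(1+D/K)/\sqrt K$, which gives (8).

The Gram entries are rational and have polynomial bit length. To make $A$ rational, take a rational triangular–diagonal factorization of the first Gram block. Each pivot $a/b=ab/b^2$ is a sum of polynomially many rational squares, since each power of two in the binary expansion of $ab$ is a sum of at most two squares. This yields a rational factor with polynomially many rows. Append further copies of the second block to restore $M<N$. The proof of Proposition 1 is unaffected.

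With $\psi=\varphi$, some $\sigma$ succeeds if and only if $\varphi$ is satisfiable. With $\psi=\neg\varphi$, every $\sigma$ succeeds if and only if $\varphi$ is unsatisfiable. ∎

Below $1/\sqrt{K-1}$, both questions are decided by the first selection. The change from easy to hard thus occurs within a factor $1+K^{-\gamma}$ in the isometry constant.

### B. Gaussian Noise

We now let the true noise level vary and give CAMP correct information throughout. The set $\Omega$ is fixed. The vector $x^*_\Omega$ has any law with mean $\mu_\Omega$ and covariance $\Lambda_\Omega$. The noise is $e=\sigma\xi$, with $\xi\sim N(0,I_M)$ independent of $x^*$. CAMP uses the true $\mu$, $\Lambda$ and $\sigma$.

Let $P(\sigma)$ be the probability of success, and let $\mathrm{SNR}(\sigma)=\mathbb E\|x^*\|^2/\sigma^2$. We say that $P$ has $r$ *swings* if it is alternately at least $0.99$ and at most $0.01$ along $r+1$ increasing noise levels.

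**Theorem 3.** If $\delta_{K+1}\le1/2$, then for all $\sigma,\sigma'>0$,

$$|P(\sigma)-P(\sigma')|\le CK^{3/2}\big(K+\sqrt{\ln N}\big)\Big|\sqrt{\mathrm{SNR}(\sigma)}-\sqrt{\mathrm{SNR}(\sigma')}\Big|. \tag{9}$$

The number of swings in the range $\mathrm{SNR}\le\Gamma$ is at most

$$C\min\Big\{K^{3/2}\big(K+\sqrt{\ln N}\big)\sqrt\Gamma,\ \ K^2N2^K\Big\}.$$

*Proof:* Use the same $x^*$ and $\xi$ at all noise levels. By (3), the normalized correlations are

$$\hat c_j(S)=c_j(S)/\sigma=a_j^T(\xi+w_S),\qquad w_S=-\Pi_S\xi+(I-\Pi_S)(Ax^*-A_S\mu_S)/\sigma.$$

The vector $w_S$ depends on $\xi$ only through $A_S^T\xi$.

The eigenvalues of $-\sigma\,\partial_\sigma\Pi_S$ are $2t/(1+t)^2\le\min\{1/2,\sqrt t\}$, where $t$ runs over the eigenvalues of $Q_S/\sigma^2$. Also $\|Q_S\|\le\frac32\operatorname{tr}\Lambda_\Omega$ for $S\subset\Omega$. Hence, for $S\subset U\subset\Omega$,

$$\|\partial_\sigma w_S\|\le Z_U/\sigma^2,\qquad Z_U=2\Big(\sqrt{\operatorname{tr}\Lambda_\Omega}\,\|P_U\xi\|+\|x^*\|+\|\mu_\Omega\|\Big),$$

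and $\mathbb EZ_U\le6\sqrt{K\,\mathbb E\|x^*\|^2}$. With $\Delta=|1/\sigma-1/\sigma'|$, each $\hat c_j(S)$ changes by at most $\Delta Z_U$ between the two levels.

For $U\subset\Omega$, run CAMP at level $\sigma$ with its selections restricted to $U$. Let $S_t^U$ be the state after $t$ steps, and let $Y_t^U$ be the largest $|\hat c_j(S_t^U)|$ over the remaining $j\in U$. These quantities and $Z_U$ are determined by $(x^*,A_U^T\xi)$. Conditionally on that pair, the variables $\hat c_j(S_t^U)$, $j\notin U$, are jointly Gaussian with variances

$$\|(I-P_U)a_j\|^2\ge1-\delta_{K+1}\ge1/2.$$

Suppose that exactly one of the two unrestricted runs succeeds. At their first disagreement, they share a state $S\subset\Omega$ of some size $t<K$. One selects $i$ at level $\sigma$, and the other selects $i'\ne i$ at level $\sigma'$. At least one of $i,i'$ is in $\Omega$. At level $\sigma$,

$$0\le|\hat c_i(S)|-|\hat c_{i'}(S)|\le2\Delta Z_U\qquad\text{whenever }S\subset U\subset\Omega.$$

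If both indices are in $\Omega$, take $U=\Omega\setminus\{i'\}$. Then $S=S_t^U$, and $|\hat c_{i'}(S_t^U)|$ is within $2\Delta Z_U$ of $Y_t^U$. For fixed $(i',t)$, the conditional Gaussian density is at most $1/\sqrt\pi$, so this event has probability at most $8\Delta\,\mathbb EZ_U/\sqrt\pi$. There are at most $K^2$ such pairs.

Otherwise take $U=\Omega$. Then $S=S_t^\Omega$, and both $Y_t^\Omega$ and $\max_{j\notin\Omega}|\hat c_j(S_t^\Omega)|$ lie between $|\hat c_{i'}(S)|$ and $|\hat c_i(S)|$. They therefore differ by at most $2\Delta Z_\Omega$. Applying Lemma 1 conditionally to the variables $\pm\hat c_j$, $j\notin\Omega$, bounds the probability of this event by $C\Delta\sqrt{\ln N}\,\mathbb EZ_\Omega$ for each $t$.

Summing these bounds proves (9). Each swing changes $P$ by at least $0.98$, which gives the first bound on swings. For the second, apply Lemma 3 to each realization of $(x^*,\xi)$ and take expectations. The total variation of $P$ is then at most $8K^2N2^K$. ∎

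Both growth rates in Theorem 3 occur.

**Theorem 4.** Let $L\ge4$. In each case below there is an instance with $\delta_{K+1}<1/\sqrt L$ and $N=K^2+K+2$, and the conclusion holds for every law of $x^*_\Omega$ with its mean and covariance.

(a) If $K\ge L+8$, then $\Lambda$ is isotropic and $P$ has $2^{K-L-7}$ swings within a range of noise levels on which OMP succeeds with probability at least $0.99$.

(b) If $n\ge4$ and $K\ge L+2n+6$, then $\Lambda$ is diagonal and $P$ has $2^{n-2}$ swings within a range where $\sigma^2$ varies by a factor of $9$ and $\mathrm{SNR}\le CK^{37}4^n$.

*Proof:* Put $e'=A_\Omega(x^*_\Omega-\mu_\Omega)+e$. For diagonal $\Lambda$, Markov's inequality gives $\|e'\|\le\varepsilon/32$ with probability at least $0.99$ whenever

$$\mathbb E\|e'\|^2=\operatorname{tr}\Lambda_\Omega+M\sigma^2\le\varepsilon^2/102400. \tag{10}$$

We use the clause from Theorem 1 and apply Proposition 1.

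For (a), take Version I with $n=K-L-6$. The range $\sigma^2\le2^{n+2}\lambda$ covers all $v\in[1/4,2^n-1)$, so it contains the required reversals. Since $\varepsilon$ does not depend on $\lambda$, (10) holds throughout this range for small $\lambda$.

For (b), take Version II with $\lambda=\varepsilon^2/(409600K^2)$ and $\lambda/3\le\sigma^2\le3\lambda$. The expectation in (10) is at most $(K+3M)\lambda\le4K^2\lambda$, as required. The weight $u$ covers $[1/4,3/4]$, so $v$ takes every integer value from $2^{n-2}$ to $3\cdot2^{n-2}-1$. This gives $2^{n-2}$ swings. Finally, $\varepsilon\ge K^{-17}2^{-n}/400$, so $\mathrm{SNR}\le6K/\lambda\le CK^{37}4^n$. ∎

With $L=4$ and $K=2n+10$, part (b) matches Theorem 3 up to powers of $\log\Gamma$. OMP behaves differently, because its success region in $y$ does not depend on $\sigma$. Differentiating the Gaussian density gives

$$|dP_{\rm OMP}/d\ln\sigma|\le\tfrac12\mathbb E\big|\|\xi\|^2-M\big|\le\sqrt{M/2}.$$

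On any instance, OMP therefore has only $O(\sqrt M)$ swings while $\sigma^2$ varies by a constant factor.

The Gaussian guarantee of [2] has the form of a bound on the tolerable noise level. The best such bound for a given instance, at confidence $1/2$, is

$$\sigma^*=\sup\{\bar\sigma\ge0:\ P(\sigma)\ge1/2\text{ for all }0<\sigma\le\bar\sigma\}.$$

**Corollary 1.** Fix $0<\gamma<1$ and a positive integer $p$. For rational instances satisfying (8), with a correctly specified isotropic Gaussian prior, approximating $\sigma^*$ within a factor $2^{K^p}$ is NP-hard.

*Proof:* Take the matrix from Theorem 2 with $\psi=\neg\varphi$. Put $\sigma_1=\varepsilon/(1000M)$ and $\Lambda=\lambda I$, where $\sqrt\lambda=2^{-2K^p-K}\sigma_1$. Then (10) holds for all $\sigma\le\sigma_1$. If $\varphi$ is unsatisfiable, Proposition 1 gives $\sigma^*\ge\sigma_1$. If it is satisfiable, then $P(\sigma)\le0.01$ for some $\sigma\le2^{n/2+1}\sqrt\lambda$, so $\sigma^*<2^{-2K^p}\sigma_1$. ∎

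## V. CONCLUSION

The level $1/\sqrt K$ limits the form that guarantees for CAMP can take. Just beyond it, success at both extremes of $\sigma$ does not imply success in between, and exact certification for a given signal is intractable. With a correct prior, Gaussian noise and $\delta_{K+1}\le1/2$, the worst-case number of swings grows like $\sqrt{\mathrm{SNR}}$, up to polynomial factors in $K$ and $\log N$, in the range covered by Theorem 4(b).

These are worst-case results and make no claim about typical matrices. The polynomial factors have not been optimized. For $\delta_{K+1}=\theta/\sqrt K$ with fixed $\theta>1$, the constants in the exponents of Theorem 1(a) and (c) differ, and the exact constant remains open.
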